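# The Maximal Firing Rate in a Time-dependent Membrane Capacitance Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrupt changes of the membrane capacitance can make a FitzHugh–Nagumo neuron fire, but repeating a given profile too quickly can silence it. We ask how fast the neuron can fire when its capacitance is an arbitrary piecewise continuous function with values in $[a,b]$. Write $\varepsilon$ for the rate and $\beta$ for the offset of the recovery equation. We prove the following. (a) Every action potential lasts at least a constant multiple of $\min\{1/\varepsilon,\ a/(\varepsilon b)+\sqrt{a/\varepsilon}\}$. (b) For an excitable neuron with $\beta<\sqrt3$, we determine the least mean interval between full action potentials, to leading order as $\varepsilon a\to0$. The formula is uniform for ratios $b/a$ that exceed an explicit value by a fixed margin. When $b\gg\sqrt{a/\varepsilon}$ it reduces to $\frac{12\sqrt2}{3-\beta^2}\sqrt{a/\varepsilon}$. (c) Under the assumptions of (b), a two-valued periodic capacitance attains the optimum to leading order, with a stable response. Such a neuron can therefore be entrained at arbitrarily high frequencies as $a\to0$. For $\beta>\sqrt3$, in contrast, there is a refractory period that no capacitance can remove.

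**AMS subject classifications 2020:** 37N25, 34E15, 49N20, 92-10.

## 1 Introduction

A change of membrane capacitance rescales the voltage of a neuron without injecting charge. Courdurier, Medina and Paduro [1] studied this form of stimulation in the FitzHugh–Nagumo (FHN) system

$$
\frac{d}{dt}\big(C(t)v\big)=f(v)-w,\qquad \frac{dw}{dt}=\varepsilon(v-\gamma w+\beta),\qquad f(v)=v-\frac{v^3}{3}. \tag{1}
$$

Here $v$ is the voltage, $w$ is the recovery variable, and $\varepsilon,\beta,\gamma>0$. They showed that large jumps of $C$ can trigger an action potential when $\beta<\sqrt3$. They also showed, under a stability assumption, that a fixed periodic profile played fast enough keeps the voltage negative for initial data near an averaged equilibrium. They concluded that the jumps must be separated by a waiting period.

This leaves open how long the wait must be. The natural guess is the recovery time $1/\varepsilon$. We ask: *among all capacitances with a prescribed range, what is the highest firing rate, and which capacitance produces it?*

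We answer this question to leading order in the slow–fast limit. The guess $1/\varepsilon$ fails when the range is wide. The time scale that replaces it is $\sqrt{C_{\min}/\varepsilon}$, the geometric mean of the recovery time and the shortest membrane time constant.

### 1.1 Biological motivation

Capacitance changes have been proposed as the mechanism of ultrasonic [6] and infrared [8] stimulation. An electrode of unlimited strength can impose any voltage trace. A capacitance cannot even change the sign of the voltage: it has to wait for the ionic current to reverse the stored charge. The maximal firing rate measures what this restriction costs.

Time-optimal stimulation has been studied for phase models driven by a current [2], and for the first spike of light-driven models [7]. The firing rate of periodically driven integrate-and-fire models has been optimized over the forcing period [3]. Relaxation oscillators under high-frequency forcing are considered in [9]. After [1], the closest work is that of Paduro, Chaillet and Sigalotti [5]. They modulate the linear coefficient of the FHN equation and give conditions for tonic spiking under square waves whose period is long compared with $1/\varepsilon$. We know of no earlier result on the optimal firing rate of (1).

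**Definition 1.1 (Admissible capacitances, after [1]).** For $0<a\le b<\infty$, let $\mathcal A(a,b)$ be the set of right-continuous functions $C:[0,\infty)\to[a,b]$ that are continuous except for isolated jumps.

For such $C$ and any initial data, (1) has a unique global solution for which $w$ and the charge $u=Cv$ are absolutely continuous [1, Proposition 8]. In [1], an action potential is a time at which $v\ge\Theta$, for a threshold $\Theta>0$. Our first theorem uses this convention. For the sharp constant we count complete excursions between the outer branches of the cubic.

**Definition 1.2 (Full action potentials).** Let

$$
E_+=\{(v,w): v\ge1,\ f(v)\le w\},\qquad E_-=-E_+ .
$$

The number $N(t)$ of full action potentials in $[0,t]$ is the largest $n$ for which there are times $0\le t_0<\dots<t_{2n}\le t$ with $(v,w)(t_j)\in E_-$ for even $j$ and $(v,w)(t_j)\in E_+$ for odd $j$. It is $0$ if there are no such times. The least mean interspike interval is

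$$
T_{\min}=\inf\ \liminf_{t\to\infty}\frac{t}{N(t)},
$$

where the infimum is over all $C\in\mathcal A(a,b)$ and all initial data.

For constant $C$, every peak of $v$ above $1$ lies in $E_+$ and every trough below $-1$ lies in $E_-$. In that case $N$ is the usual spike count.

### 1.2 Main results

We use the three parameters

$$
\rho=\frac ba,\qquad \mu=\sqrt{\varepsilon a},\qquad \lambda=\frac1{\rho\mu}=\frac{\sqrt{a/\varepsilon}}{b}.
$$

The first result has no smallness assumption.

**Theorem 1 (Necessary waiting periods).** *Let $C\in\mathcal A(a,b)$, let $(v,w)$ solve (1), and let $t_0<t_1$.*

*(a) Suppose that $v(t_0),v(t_1)\le0$ and that $v\ge\Theta>0$ at some time in between. Then*

$$
t_1-t_0\ge k\,\min\Big\{\frac1\varepsilon,\ \frac1{\varepsilon\rho}+\sqrt{\frac a\varepsilon}\Big\},\qquad k=k(\beta,\gamma,\Theta)>0 .
$$

*(b) Suppose that $\beta>\sqrt3$, that $v(t_0),v(t_1)\ge0$, and that $v<0$ at some time in between. Then, whatever $a$ and $b$ are,*

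$$
t_1-t_0\ge\frac{\beta-\sqrt3}{(2\gamma+1)\,\beta\,\varepsilon}.
$$

Taking $\rho=1$ in (a) shows that a constant capacitance, however small, cannot beat the time scale $1/\varepsilon$.

For the remaining FHN results we fix $\beta$ and $\gamma$ with

$$
\frac{\beta^2}{\gamma^2}>\frac49\Big(1-\frac1\gamma\Big)^3,\qquad 3\beta+2\gamma>3,\qquad \beta<\sqrt3. \tag{A}
$$

By [1, Lemma 6], there is then a unique rest state $(v_*,w_*)$. It is stable for every constant capacitance and satisfies $v_*<-1$ and $w_*<0$.

For $w\le 2/3$, let $\phi(w)\ge1$ be the solution of $f(\phi)=w$. This is the right branch of the cubic. Put

$$
g_\pm(w)=\phi(w)-\gamma w\pm\beta,\qquad w_\rho=\frac{\sqrt3\,\rho(1+\rho)}{(1+\rho+\rho^2)^{3/2}} .
$$

The functions $g_\pm$ decrease and $g_-(|w_*|)=0$, so both are positive for $w<|w_*|$. The number $w_\rho$ decreases from $2/3$ to $0$ as $\rho$ goes from $1$ to $\infty$. When $w_\rho<|w_*|$, define

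$$
P(\rho)=\int_{-w_\rho}^{w_\rho}\Big(\frac1{g_+(w)}+\frac1{g_-(w)}\Big)dw .
$$

This has the form of the classical period integral of a relaxation oscillation [4], with the folds $\pm2/3$ replaced by $\pm w_\rho$. Finally, define

$$
H(\lambda)=\frac{3}{3-\beta^2}\sum_{\pm}\min_{\ell>0}F_\pm(\lambda,\ell),\qquad
F_\pm=\ell+\frac{2\lambda}{e^{\lambda\ell}-1}\pm\frac{\beta}{\sqrt3}\Big(\ell\coth\frac{\lambda\ell}2-\frac2\lambda\Big),
$$

with $F_\pm(0,\ell)=\ell+2/\ell$ by continuity.

**Theorem 2 (The maximal firing rate).** *Assume (A), and fix $\rho_0>1$ with $w_{\rho_0}<|w_*|$. As $\varepsilon a\to0$, uniformly in $\rho\ge\rho_0$,*

$$
T_{\min}=(1+o(1))\,T_*,\qquad T_*:=\frac{P(\rho)}{\varepsilon}+H(\lambda)\sqrt{\frac a\varepsilon}.
$$

The upper bound in Theorem 2 follows from the next result, which shows that the optimum is approached by a simple periodic input.

**Theorem 3 (Optimal capacitances).** *Under the assumptions of Theorem 2, for every $\delta>0$ there is $\mu_0>0$ such that the following hold whenever $\mu<\mu_0$ and $\rho\ge\rho_0$.*

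*(i) There is a periodic capacitance $C_{\rm per}$ with values in $\{a,b\}$, four jumps per period, and period $\tau\le(1+\delta)T_*$, for which (1) has a locally exponentially stable $\tau$-periodic solution with one full action potential per period.*

*(ii) There is an admissible $\{a,b\}$-valued capacitance, equal to a time translate of $C_{\rm per}$ after a finite time, for which the solution starting at $(v_*,w_*)$ converges to the corresponding translate of that periodic solution.*

We will see that $H$ is bounded and continuous and that $P(\rho)$ is of order $1/\rho$. Hence, under these assumptions and for $\Theta\le1$, Theorem 1(a) has the correct order. Theorem 2 also gives the following two limits.

**Corollary 4.** *Assume (A).*

*(i) If $a$ and $b$ are fixed and $w_\rho<|w_*|$, then $\varepsilon T_{\min}\to P(\rho)$ as $\varepsilon\to0$.*

*(ii) If $\varepsilon a\to0$ and $b/\sqrt{a/\varepsilon}\to\infty$, then*

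$$
T_{\min}\sim\frac{12\sqrt2}{3-\beta^2}\,\sqrt{\frac a\varepsilon}.
$$

Part (ii) applies when $\varepsilon$ and $b$ are fixed and $a\to0$. Thus one fixed neuron can fire stably, once per cycle, at arbitrarily high frequencies, under capacitances that only dip below a given value. This is compatible with [1, Theorem 5], where the profile stays fixed while the period shrinks. By Theorem 1(b), the value $\sqrt3$ in (A) cannot be increased. We do not treat the case $\beta=\sqrt3$.

### 1.3 Comparison with the HH neuron model

The solutions in Theorem 3 cross both outer branches of the cubic in every period. The ionic current therefore vanishes alternately at high and at low voltages, at a rate that is unbounded as $a\to0$. This cannot happen in the Hodgkin–Huxley (HH) model, where sodium activation takes time.

The HH system of [1, Appendix B] can be written as

$$
(CV)'=-G\,(V-U),\qquad x'=\alpha_x(1-x)-\beta_x x\quad(x=m,h,n).
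$$

The total conductance $G\ge g_L>0$ and the weighted reversal potential $U$ are smooth functions of $(m,h,n)\in[0,1]^3$. The rates are positive functions of $V$. They satisfy $\beta_h\le1$ and $\alpha_m,\alpha_n\le K(1+V^+)$ for a constant $K$, where $V^+=\max\{V,0\}$.

**Proposition 5.** *Fix $\Theta_-<\Theta_+$. For an HH solution with gates in $[0,1]$, count the alternations between times with $V=U\le\Theta_-$ and times with $V=U\ge\Theta_+$. Their long-run rate is bounded by a constant independent of $a$, $b$, $C\in\mathcal A(a,b)$ and the initial data.*

*Proof.* Let $Q=CV$. Almost everywhere, $(Q^+)'\le\max|GU|-g_LV^+$. Hence the long-run mean of $V^+$ is at most $\max|GU|/g_L$. We also have $m',n'\le K(1+V^+)$ and $(1-h)'\le1$. A function $x$ with values in $[0,1]$ has total variation at most $1+2\int(x')^+$. So the long-run variation per unit time of the gates, and hence of $U$, is bounded independently of $C$. Each alternation uses a variation of at least $\Theta_+-\Theta_-$. ∎

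### 1.4 Organization of the paper

Section 2 derives a charge balance inequality and proves Theorem 1. Section 3 proves the lower bound in Theorem 2. Section 4 proves Theorem 3. Section 5 gives an explicit example.

## 2 The charge balance: Proof of Theorem 1

From now on $r=\sqrt3$ and $\Gamma=\gamma+\frac12$. The reflection $(u,v,w)\mapsto-(u,v,w)$ exchanges $E_+$ and $E_-$ and changes $\beta$ into $-\beta$. We can therefore treat both halves of a spike together by studying, for $\sigma=\pm$,

$$
u'=f(v)-w,\qquad w'=\varepsilon(v-\gamma w+\sigma\beta),\qquad v=u/C. \tag{2}
$$

The functions $u$ and $w$ are piecewise $C^1$, and (2) holds everywhere for right derivatives. At a zero of $u$, the voltage is continuous and $u'=-w$. This gives a **sign rule**: $w\le0$ at a zero where an interval with $u>0$ begins, and $w\ge0$ at a zero where such an interval ends. The signs are reversed for intervals with $u<0$.

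A capacitance can make $|v|$ very large, but doing so drains the charge. The next lemma turns this into a speed limit for $w$.

**Lemma 6.** *Every solution of (2) satisfies, almost everywhere,*

$$
|v|\le r+\tfrac12|w|-\tfrac12|u|'. \tag{3}
$$

*Suppose that $u(t_0)=0$, and put $L=t_1-t_0$ and $\Omega=\max_{[t_0,t_1]}|w|$. Then*

$$
\int_{t_0}^{t_1}|w'-\varepsilon\sigma\beta|\,dt\le\varepsilon L\,(r+\Gamma\Omega). \tag{4}
$$

*If, in addition, $w$ has a zero in $[t_0,t_1]$, then*

$$
\Omega\le\varepsilon L\,(r+\beta+\Gamma\Omega). \tag{5}
$$

*Proof.* On $[0,\infty)$ the function $f$ is concave, so it lies below its tangent at $r$. Thus $f(|v|)\le2(r-|v|)$. Since $|u|'\le f(|v|)+|w|$ almost everywhere, (3) follows. Next, integrate $|w'-\varepsilon\sigma\beta|\le\varepsilon(|v|+\gamma|w|)$ and use (3). The boundary term is $-\varepsilon|u(t_1)|/2\le0$, which gives (4). Finally, $\Omega\le\int|w'|$ if $w$ has a zero. ∎

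**Proof of Theorem 1(a).** Shrink the interval so that $u>0$ in its interior, $u=0$ at its ends, and $v$ still reaches $\Theta$. By the sign rule, (5) applies.

Put $\Theta_1=\min\{\Theta,1\}$, and consider the last time in the interval at which $u=a\Theta_1$. At that time $u'\le0$ and $\Theta_1/\rho\le v\le1$. Afterwards $0\le v\le1$, so $u'\ge-\Omega$. These two observations give

$$
\Omega\ge f(\Theta_1/\rho)\ge\frac{2\Theta_1}{3\rho},\qquad L\Omega\ge a\Theta_1 .
$$

If $\varepsilon L\ge1/(2\Gamma)$, we are done. Otherwise (5) gives $\Omega\le2(r+\beta)\varepsilon L$, and therefore

$$
L\ge\frac{\Theta_1}{3(r+\beta)\varepsilon\rho},\qquad L^2\ge\frac{a\Theta_1}{2(r+\beta)\varepsilon}. \qquad ∎
$$

**Proof of Theorem 1(b).** Shrink the interval so that $u<0$ in its interior and $u=0$ at its ends. The sign rule gives $w(t_1)\le0\le w(t_0)$. The left side of (4) is then at least $\varepsilon\beta L$, so $\Gamma\Omega\ge\beta-r$. By (5),

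$$
\varepsilon L\ge\frac{\Omega}{r+\beta+\Gamma\Omega}\ge\frac{\beta-r}{2\beta\Gamma}. \qquad ∎
$$

Theorem 1(a) shows in particular that $N(t)$ is finite.

## 3 Arbitrary capacitances: Proof of the lower bound in Theorem 2

If Theorem 2 or Theorem 3 failed, it would fail along a sequence of parameters with $\mu\to0$, $\rho\ge\rho_0$ and $\lambda\to\lambda_0\in[0,\infty]$. In Sections 3 and 4 we fix such a sequence and prove the conclusions for all its terms far enough out. The letters $k$ and $K$ denote positive constants that may change from line to line. They do not depend on the term of the sequence, the capacitance or the solution.

Put $v_\rho=\sqrt{3/(1+\rho+\rho^2)}$. Direct substitution gives

$$
v_\rho<1<\rho v_\rho,\qquad f(v_\rho)=f(\rho v_\rho)=w_\rho,\qquad \tfrac23\le\rho w_\rho\le r. \tag{6}
$$

In particular $\phi(w_\rho)=\rho v_\rho$. Since $\rho w_\rho\to r$ and $g_\pm(0)=r\pm\beta$, we also have

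$$
\frac k\rho\le P(\rho)\le\frac K\rho,\qquad \lim_{\rho\to\infty}\rho P(\rho)=\frac{12}{3-\beta^2}. \tag{7}
$$

### 3.1 The limiting discharge problem

We will see that the charge is reversed fastest when $C=b$. After rescaling, it then follows the linear system

$$
x'=\lambda x-y,\qquad y'=\sigma\beta. \tag{8}
$$

A solution of (8) goes from $x=r$ to $x=0$ in time $\ell$ exactly when $y$ starts at $y_\sigma(\ell)$ and ends at $Y_\sigma(\ell)$, where

$$
\int_0^\ell e^{-\lambda s}\big(y_\sigma(\ell)+\sigma\beta s\big)\,ds=r,\qquad Y_\sigma(\ell)=y_\sigma(\ell)+\sigma\beta\ell. \tag{9}
$$

A short discharge needs a large $y$, which takes time to build up and to undo. The total cost is

$$
J_\sigma(\ell)=\ell+\frac{y_\sigma(\ell)}{r+\sigma\beta}+\frac{Y_\sigma(\ell)}{r-\sigma\beta}.
$$

**Lemma 7.** *The function $J_\sigma$ attains a positive minimum $J_\sigma^*(\lambda)$, which is continuous in $\lambda\ge0$. At a minimizer, $y_\sigma>0$ and $Y_\sigma>0$. The function $H$ is positive, continuous and bounded, and*

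$$
J_+^*(\lambda)+J_-^*(\lambda)=\frac{12\lambda}{3-\beta^2}+H(\lambda).
$$

*Proof.* Let $I=\int_0^\ell e^{-\lambda s}ds$ and $m=I^{-1}\int_0^\ell se^{-\lambda s}ds$. Then $y_\sigma=r/I-\sigma\beta m$, and

$$
\frac2I=2\lambda+\frac{2\lambda}{e^{\lambda\ell}-1},\qquad \ell-2m=\ell\coth\frac{\lambda\ell}2-\frac2\lambda .
$$

It follows that

$$
J_\sigma=\frac3{3-\beta^2}\Big(\frac2I+\ell+\frac{\sigma\beta}r(\ell-2m)\Big)=\frac3{3-\beta^2}\,(2\lambda+F_\sigma).
$$

Because $0\le m\le\ell/2$,

$$
\Big(1-\frac\beta r\Big)\ell+\frac{2\lambda}{e^{\lambda\ell}-1}\le F_\sigma\le2\ell+\frac2\ell .
$$

The left side is positive and tends to infinity as $\ell\to0$ or $\ell\to\infty$, locally uniformly in $\lambda$. This proves everything except the signs at a minimizer.

Differentiating (9) gives $I\,y_\sigma'=-e^{-\lambda\ell}Y_\sigma$. The condition $J_\sigma'=0$ gives $y_\sigma'=-(r+\sigma\beta)/2$. Since $e^{\lambda\ell}I\ge\ell$, we obtain $Y_\sigma\ge(r+\sigma\beta)\ell/2>0$ and $y_\sigma\ge(r-\sigma\beta)\ell/2>0$. ∎

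Now $T_*=\sqrt{a/\varepsilon}\,\big(\lambda\rho P(\rho)+H(\lambda)\big)$. By (7) and Lemma 7,

$$
T_*\sim\begin{cases}P(\rho)/\varepsilon,&\lambda_0=\infty,\\[2pt] \big(J_+^*(\lambda_0)+J_-^*(\lambda_0)\big)\sqrt{a/\varepsilon},&\lambda_0<\infty.\end{cases} \tag{10}
$$

### 3.2 The case $\lambda_0=\infty$

In this case the rate is limited by hysteresis.

**Lemma 8.** *If $(v,w)(t_1)\in E_+$ and $u(t_2)\le0$ for some $t_2>t_1$, then $w\ge w_\rho$ somewhere in $[t_1,t_2]$.*

*Proof.* Suppose that $w<w_\rho$ throughout. Then $u(t_1)\ge a\phi(w(t_1))>a\rho v_\rho$. At the last time in $[t_1,t_2]$ with $u=a\rho v_\rho$, we have $u'\le0$. But at that time $v\in[v_\rho,\rho v_\rho]$. Concavity and (6) give $f(v)\ge w_\rho>w$, a contradiction. ∎

By Lemma 8 and its reflection, $w$ crosses $[-w_\rho,w_\rho]$ at least $N(t)-1$ times in each direction during $[0,t]$. We now bound the duration of a crossing. Note that

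$$
\varepsilon b=\frac{1}{\lambda^2\rho}=o(1/\rho), \tag{11}
$$

so we may assume $\varepsilon b\le1$.

*Step 1: a bound on the charge.* Let $\mathcal V=|w|+\frac\gamma2\varepsilon|u|$. Using $\varepsilon|u|\le|v|$, we find almost everywhere

$$
\mathcal V'\le\varepsilon\Big(|v|+\beta+\frac\gamma2f(|v|)-\frac\gamma2|w|\Big)\le\varepsilon\Big(K-\frac{\gamma^2}4|v|-\frac\gamma2|w|\Big)\le\varepsilon\Big(K-\frac\gamma2\mathcal V\Big).
$$

Thus $|w|\le K$ eventually. From then on, $|u|'\le f(|v|)+K\le-1$ whenever $|u|/b$ exceeds a suitable constant. Hence $|u|\le Kb$ after a finite time. Discarding this transient does not affect $\liminf t/N(t)$.

*Step 2: the crossing time.* After reflecting if necessary, consider an interval of length $L$ on which a solution of (2) goes from $w=-w_\rho$ to $w=w_\rho$, with $|w|\le w_\rho$ throughout. For $v\ge0$, the tangent to $f$ at $\phi=\phi(w)$ gives $f(v)-w\le-(\phi^2-1)(v-\phi)$. With $u^+=\max\{u,0\}$, it follows that almost everywhere

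$$
v\le\phi(w)-\frac{(u^+)'}{\phi(w)^2-1}.
$$

On the set where $u\le0$ this holds because $v\le0$ and $(u^+)'=0$ almost everywhere. Therefore

$$
\frac{w'}{g_\sigma(w)}\le\varepsilon-\varepsilon\,\psi(w)\,(u^+)',\qquad \psi=\frac1{g_\sigma\,(\phi^2-1)} .
$$

The function $\psi$ is smooth on $[-w_{\rho_0},w_{\rho_0}]$. By (3) and Step 1, $\int|w'|\le K\varepsilon(L+b)$. Integration by parts gives

$$
\int_{-w_\rho}^{w_\rho}\frac{dw}{g_\sigma}\le\varepsilon L+K\varepsilon b\Big(1+\int|w'|\Big)\le(1+K\varepsilon b)\,\varepsilon L+K\varepsilon b .
$$

The left side is at least $k/\rho$. By (11), an upward and a downward crossing together last at least $(1-o(1))P(\rho)/\varepsilon$. With (10), this proves $T_{\min}\ge(1-o(1))T_*$.

### 3.3 The case $\lambda_0<\infty$

Now $1/\rho=\lambda\mu=O(\mu)$. In the variables $x=u/a$, $y=w/\mu$ and $s=t\sqrt{\varepsilon/a}$, system (2) becomes

$$
x'=\frac{f(v)}\mu-y,\qquad y'=v+\sigma\beta-\gamma\mu y, \tag{12}
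$$

with $v$ between $x/\rho$ and $x$.

Take times $t_0<\dots<t_{2n}$ as in Definition 1.2, now measured in the variable $s$. For $j<2n$, let $z_j\in(t_j,t_{j+1})$ be the first zero of $x$ after $t_j$, and put $Z_j=|y(z_j)|$. Fix $M$ with $M\ge2rJ_\pm^*(\lambda)$ along the sequence, and put $\hat Z_j=\min\{Z_j,M\}$.

A single half-cycle can be short if it leaves more work for the next one. As is usual in average-cost control, we account for this with terms that telescope.

**Lemma 9.** *Let $1\le j<2n$, and let $\sigma$ be the sign of $v(t_j)$. Then*

$$
z_j-z_{j-1}\ge J_\sigma^*(\lambda)+\frac{\hat Z_{j-1}}{r+\sigma\beta}-\frac{\hat Z_j}{r-\sigma\beta}-K\sqrt\mu. \tag{13}
$$

*Proof.* Reflect if $\sigma=-$, and translate $[z_{j-1},z_j]$ to $[0,L]$. By the sign rule, $y(0)=-Z_{j-1}$ and $y(L)=Z_j$.

*Step 1: reductions.* If $L\ge M+M/(r-\beta)$, then (13) is immediate, so assume otherwise. By (5), the number $B=\max_{[0,L]}|y|$ satisfies $B\le L(r+\beta+\Gamma\mu B)$. Hence $B\le K$. Now (4) gives

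$$
s\ge\frac{y(s)+Z_{j-1}}{r+\sigma\beta}-K\mu\qquad(0\le s\le L). \tag{14}
$$

If $Z_j\ge M$, then $\hat Z_j/(r-\sigma\beta)\ge J_\sigma^*(\lambda)$, and (14) at $s=L$ proves (13). We may therefore assume $\hat Z_j=Z_j$.

*Step 2: the voltage is small on average during the discharge.* At the visit to $E_+$ we have

$$
x\ge v\ge\phi(\mu y)\ge r-K\mu>r-\sqrt\mu .
$$

Let $L-\ell$ be the last time in $[0,L]$ with $x=r-\sqrt\mu$, and put $\bar y=y(L-\ell)$. On $[L-\ell,L]$ we have $0\le x/\rho\le v\le x\le r-\sqrt\mu$. Also,

$$
f(\xi)=\frac{\xi(r-\xi)(r+\xi)}3\ge\frac{\sqrt\mu}{r}\,\xi\qquad\text{for }0\le\xi\le r-\sqrt\mu. \tag{15}
$$

Integrating the first equation of (12) over this interval gives

$$
0\le\frac1\mu\int_{L-\ell}^Lf(v)\,ds\le B\ell-(r-\sqrt\mu).
$$

Thus $\ell\ge k$, and (15) gives $\int_{L-\ell}^L v\,ds\le K\sqrt\mu$. The second equation of (12) then yields

$$
y(L-\ell+s)=\bar y+\sigma\beta s+O(\sqrt\mu)\qquad(0\le s\le\ell). \tag{16}
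$$

*Step 3: comparison with (8).* Since $1/\rho=O(\mu)$, (15) gives $f(x)\ge x/\rho$ on $[L-\ell,L]$. By concavity,

$$
f(v)\ge\min\{f(x/\rho),f(x)\}\ge x/\rho-K\rho^{-3}.
$$

Hence, at time $L-\ell+s$,

$$
x'\ge\lambda x-\bar y-\sigma\beta s-K\sqrt\mu .
$$

Multiply by $e^{-\lambda s}$ and integrate, using $x(L)=0$. This gives

$$
\int_0^\ell e^{-\lambda s}(\bar y+\sigma\beta s)\,ds\ge r-K\sqrt\mu .
$$

Because $\ell\ge k$ and $\lambda$ is bounded, (9) implies $\bar y\ge y_\sigma(\ell)-K\sqrt\mu$. By (16), $Z_j\ge Y_\sigma(\ell)-K\sqrt\mu$. Finally, (14) at $s=L-\ell$ gives

$$
L-\frac{Z_{j-1}}{r+\sigma\beta}+\frac{Z_j}{r-\sigma\beta}\ge\ell+\frac{\bar y}{r+\sigma\beta}+\frac{Z_j}{r-\sigma\beta}-K\mu\ge J_\sigma(\ell)-K\sqrt\mu .
$$

Since $Z_{j-1}\ge\hat Z_{j-1}$, this proves (13). ∎

The sign $\sigma$ alternates with $j$, so the terms containing $\hat Z_j$ telescope when we sum (13). Thus $n$ full action potentials need a rescaled time of at least

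$$
n\big(J_+^*(\lambda)+J_-^*(\lambda)-K\sqrt\mu\big)-K.
$$

Letting $n\to\infty$ and using (10) proves $T_{\min}\ge(1-o(1))T_*$ in this case as well.

## 4 Two-valued capacitances: Proof of Theorem 3

We first choose the switching times by a feedback rule. We then show that the resulting cycle is stable when these times are fixed in advance.

Use the time $\theta=t/a$ and the variables $x=u/a$ and $\kappa=C/a\in\{1,\rho\}$. System (2) becomes

$$
\dot x=f(v)-w,\qquad\dot w=\mu^2(v-\gamma w+\sigma\beta),\qquad v=x/\kappa. \tag{17}
$$

Fix $\bar w\in(w_{\rho_0},|w_*|)$ and a small $\eta\in(0,1)$. In this section constants may depend on $\eta$, except those implicit in $O(\eta)$. Define the switching levels

$$
W_\sigma=\begin{cases}(1+\eta)\,w_\rho,&\lambda_0=\infty,\\ \mu\,y_\sigma(\ell_\sigma),&\lambda_0<\infty.\end{cases}
$$

In the second case, $\ell_\sigma$ is a minimizer of $J_\sigma$, and $y_\sigma$, $Y_\sigma$, $J_\sigma$ are all taken at $\lambda=\lambda_0$. For small $\eta$ and $\mu$, we have $k\mu\le W_\sigma\le\bar w$ in both cases.

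One cycle of the original system consists of four stages:

1. Keep $C=a$ until $w=W_+$.
2. Keep $C=b$ until $x=-\eta$.
3. Keep $C=a$ until $w=-W_-$.
4. Keep $C=b$ until $x=\eta$.

We call stages 1 and 3 *plateaus*, and stages 2 and 4 *discharges*. After reflection, stages 3 and 4 become stages 1 and 2 with $\sigma=-$.

### 4.1 Plateaus and discharges

**Lemma 10 (Plateau).** *Let $\kappa=1$, $x(0)=\eta$ and $w(0)=w_0\in[-1,0]$. Then $v$ stays positive and bounded until $w$ first reaches $W_\sigma$. This happens at a time $\theta_1\ge k/\mu$, and*

$$
\mu^2\theta_1=\int_{w_0}^{W_\sigma}\frac{dw}{g_\sigma(w)}+O(\mu^2),\qquad 0<x(\theta_1)-\phi(W_\sigma)\le K_0\mu^2
$$

*for a constant $K_0$. There is $\theta_0\le K$ such that $f'(v)\le-k$ and $\dot w\ge k\mu^2$ on $[\theta_0,\theta_1]$.*

*Proof.* Choose $d_0>0$ so small that $f'(v)\le-k$ and $v-\gamma w+\sigma\beta\ge k$ in the strip

$$
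S=\{-2\le w\le\bar w,\ |v-\phi(w)|\le d_0\}.
$$

For $\mu=0$, the variable $w$ is constant and $v$ increases from $\eta$ towards $\phi(w_0)$. By continuous dependence and compactness in $w_0$, there is a fixed time $\theta_0$ at which the solution lies in the interior of $S$, for all small $\mu$. Until then $v>0$ and $w=w_0+O(\mu^2)$.

In $S$, the difference $d=v-\phi(w)$ satisfies

$$
\dot d=-q_1d+\mu^2q_2,\qquad k\le q_1(\theta),\,q_2(\theta)\le K .
$$

Here $-q_1$ is a value of $f'$ between $v$ and $\phi(w)$, and $q_2=-\phi'(w)(v-\gamma w+\sigma\beta)$. So the solution stays in $S$ until $w=W_\sigma$. Since $k\mu^2\le\dot w\le K\mu^2$, we have $k/\mu\le\theta_1\le K/\mu^2$. Variation of constants gives

$$
k\mu^2-Ke^{-k(\theta-\theta_0)}\le d(\theta)\le K\mu^2+Ke^{-k(\theta-\theta_0)} .
$$

This proves the estimate for $x(\theta_1)$, and also that $\int_{\theta_0}^{\theta_1}|d|\le K$. Integrating $\dot w/g_\sigma=\mu^2(1+d/g_\sigma)$ gives the formula for $\theta_1$. ∎

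In particular, each plateau crosses an outer branch of the cubic and ends in the interior of $E_\sigma$. Put $\omega=\mu+1/\rho$.

**Lemma 11 (Discharge).** *Let $\kappa=\rho$, $w(0)=W_\sigma$ and $0\le x(0)-\phi(W_\sigma)\le K_0\mu^2$. Then $x$ first reaches $-\eta$ at a time $\theta_2\le K/\omega$, with $\dot x(\theta_2)\le-k\mu$ and $0<w(\theta_2)<1$. Until then $|v|<1$. Moreover:*

*(i) if $\lambda_0=\infty$, then $w(\theta_2)=(1+\eta+o(1))\,w_\rho$;*

*(ii) if $\lambda_0<\infty$, then $\mu\theta_2=\ell_\sigma+O(\eta)+o(1)$ and $w(\theta_2)/\mu=Y_\sigma(\ell_\sigma)+O(\eta)+o(1)$.*

*Proof.* (i) Here $\omega\sim1/\rho$ and $\mu^2\rho=o(1/\rho)$. We have $\phi(W_\sigma)\le\rho v_\rho-k/\rho$, so $x(0)<\rho v_\rho$. For $-\eta\le x\le\rho v_\rho$, (6) gives $|v|<1$ and $f(v)\le w_\rho$. Thus $\dot x\le-\eta w_\rho/2$ as long as $x\ge-\eta$ and $|w-W_\sigma|\le\eta w_\rho/2$. These two conditions can hold together for a time of at most $K\rho$. In that time $w$ changes by $O(\mu^2\rho)=o(w_\rho)$. Hence $x$ reaches $-\eta$ before the condition on $w$ fails, and all the claims follow.

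(ii) Here $\mu\le\omega\le K\mu$. In the variables of (12), the equations are

$$
x'=\lambda x\Big(1-\frac{x^2}{3\rho^2}\Big)-y,\qquad y'=\sigma\beta+\frac x\rho-\gamma\mu y .
$$

They converge on compact sets to (8) with $\lambda=\lambda_0$, and the initial data converge to $(r,y_\sigma(\ell_\sigma))$. By Lemma 7, the limiting solution has $y>0$ on $[0,\ell_\sigma]$. Hence $e^{-\lambda_0s}x$ decreases strictly, and $x$ first vanishes at $s=\ell_\sigma$, where $x'=-Y_\sigma(\ell_\sigma)<0$. For small $\eta$, the limiting solution crosses $x=-\eta$ transversally at time $\ell_\sigma+O(\eta)$. The claims follow by continuous dependence and because $\rho\to\infty$. ∎

After reflection, each lemma ends in a state allowed by the other, so the cycle can be repeated indefinitely. The set $E_+$ is visited only in stage 1, and $E_-$ only in stage 3. Each cycle therefore contributes one full action potential.

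We now compute the duration $\tau$ of a cycle in the original time, counted from the end of one stage 1 to the end of the next.

If $\lambda_0=\infty$, the discharges last $O(b)$, which is $o(P(\rho)/\varepsilon)$ by (7) and (11). The plateaus give

$$
\varepsilon\tau=(1+O(\eta)+o(1))\,P(\rho).
$$

If $\lambda_0<\infty$, the two lemmas give

$$
\tau\sqrt{\frac\varepsilon a}=\sum_{\sigma}\Big(\ell_\sigma+\frac{y_\sigma(\ell_\sigma)+Y_{-\sigma}(\ell_{-\sigma})}{r+\sigma\beta}\Big)+O(\eta)+o(1),
$$

and the sum equals $J_+^*(\lambda_0)+J_-^*(\lambda_0)$. In both cases, (10) shows that we can fix $\eta$ so that $\tau\le(1+\delta)T_*$ for small $\mu$.

### 4.2 The periodic solution

Let

$$
\Sigma=\{(x,w):\ w=W_+,\ 0\le x-\phi(W_+)\le K_0\mu^2\}.
$$

Stages 2, 3, 4 and 1, in this order, define a map $\Pi:\Sigma\to\Sigma$. It is $C^1$ because each stage ends transversally.

We use a standard consequence of Liouville's formula. For a planar field $X$, the derivative of the transition map between two segments with unit normals $n_1$ and $n_2$ has absolute value

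$$
\frac{|X\cdot n_1|}{|X\cdot n_2|}\,\exp\int\operatorname{div}X ,
$$

where the numerator is evaluated at departure and the denominator at arrival.

In our four stages the numerators are bounded. The denominators are at least $k\mu$ for a discharge and at least $k\mu^2$ for a plateau. The divergence of (17) is $f'(v)/\kappa-\gamma\mu^2$. Its integral is at most $K/(\rho\omega)\le K$ over a discharge, and at most $K-k/\mu$ over a plateau. Therefore

$$
|\Pi'|\le K\mu^{-6}e^{-k/\mu}<\tfrac12 .
$$

So $\Pi$ has a fixed point that attracts all of $\Sigma$. The capacitance along the corresponding cycle defines $C_{\rm per}$, and the cycle is a periodic solution of (1).

### 4.3 Stability with fixed switching times

Now regard $C_{\rm per}$ as a given function of time. The period map is a composition of four smooth flows, so it suffices to show that both Floquet multipliers lie in $(0,1)$. The linearization of (17) along the periodic solution is

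$$
\dot\xi=\frac{f'(v)}\kappa\,\xi-\zeta,\qquad\dot\zeta=\mu^2\Big(\frac\xi\kappa-\gamma\zeta\Big).
$$

The usual Riccati substitution $\xi=-p\zeta$ gives a solution whenever

$$
\dot p=1+\alpha p,\qquad \alpha=\frac{f'(v)+\mu^2p}{\kappa}+\gamma\mu^2,\qquad \dot\zeta=-\mu^2\Big(\frac p\kappa+\gamma\Big)\zeta .
$$

Start with $p\in[0,1/\mu]$ at the beginning of a discharge. Then $p>0$ at later times, because $\dot p=1$ when $p=0$. As long as $p\le\mu^{-3/2}$, Lemmas 10 and 11 give the following bounds.

- During the discharge, $\alpha\le K\omega$ for a time of at most $K/\omega\le K/\mu$. Hence $p\le K/\mu$.
- During the first part of the next plateau, $\alpha\le2$ for a time of at most $K$. Again $p\le K/\mu$.
- During the rest of the plateau, $\alpha\le-k$ for a time of at least $k/\mu$. Hence $p\le K/\mu$ throughout, and $p\le K$ at the end.

For small $\mu$, the value $\mu^{-3/2}$ is therefore never reached, and each half-cycle maps $[0,1/\mu]$ continuously into itself. By the intermediate value theorem, the equation for $p$ has a positive periodic solution. It gives the multiplier

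$$
m_1=\exp\Big(-\mu^2\oint\Big(\frac p\kappa+\gamma\Big)d\theta\Big)\in(0,1).
$$

By Liouville's formula, the other multiplier is

$$
m_2=\exp\oint\frac{f'(v)+\mu^2p}\kappa\,d\theta\le\exp\oint\alpha\,d\theta=\exp\Big(-\oint\frac{d\theta}p\Big)<1 .
$$

The last equality uses $\oint\dot p/p=0$. This proves Theorem 3(i), and with it the upper bound in Theorem 2.

### 4.4 Starting from rest

As in [1, Theorem 3], we begin with an upward jump. Keep $C=a$ on an initial interval, so that $(x,w)=(v_*,w_*)$, and then switch to $C=b$.

We have $|v_*|=\phi(|w_*|)<\rho v_\rho$. For $v_*\le x\le\eta$, it follows that $-v_\rho\le v\le1$, and so $f(v)\ge-w_{\rho_0}$. Thus $\dot x\ge\bar w-w_{\rho_0}>0$ as long as $w\le-\bar w$. Hence $x$ reaches $\eta$ within a time $\theta\le K$, with $w=w_*+O(\mu^2)\in[-1,0]$.

Lemma 10 now brings the solution to $\Sigma$, and further cycles converge to the fixed point of $\Pi$. After finitely many cycles, the state lies in the basin of attraction given by Section 4.3. From that time on we apply $C_{\rm per}$. This proves Theorem 3(ii). ∎

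## 5 An explicit example

In the regime of Corollary 4(ii), both minimizers are $\ell_\pm=\sqrt2$. In units of $\sqrt{a/\varepsilon}$, the four stages have the following limiting durations as $\mu,\lambda\to0$ and then $\eta\to0$. The last column evaluates the formulas at the value $\beta=0.65$ used in [1]; it does not come from a simulation.

| Stage | $C$ | Limiting voltage | Duration | $\beta=0.65$ |
|---|---|---|---|---|
| 1 | $a$ | $\sqrt3$ | $\sqrt2\,(\sqrt3-\beta)/(\sqrt3+\beta)$ | 0.642 |
| 2 | $b$ | $0$ | $\sqrt2$ | 1.414 |
| 3 | $a$ | $-\sqrt3$ | $\sqrt2\,(\sqrt3+\beta)/(\sqrt3-\beta)$ | 3.113 |
| 4 | $b$ | $0$ | $\sqrt2$ | 1.414 |
| Total | | | $12\sqrt2/(3-\beta^2)$ | 6.584 |

With $\gamma=0.7$, also taken from [1], assumption (A) holds. Here $|w_*|\approx0.655$ and $w_{1.3}\approx0.650$, so Theorem 2 covers all ratios $b/a\ge1.3$.

In the cycle above, the voltage swings between $-\sqrt3$ and $\sqrt3$ while the recovery variable moves by only $O(\sqrt{\varepsilon a})$. This is why the neuron does not need a full recovery time between spikes.

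## 6 Conclusions

For an excitable FHN neuron with $\beta<\sqrt3$ and a sufficiently wide capacitance range, we have found the maximal rate of full action potentials to leading order as $\varepsilon a\to0$. Two effects limit this rate. The first is hysteresis, which a large ratio $b/a$ narrows from $[-2/3,2/3]$ to $[-w_\rho,w_\rho]$. The second is the time needed to reverse the stored charge. It persists however large $b$ is, and it produces the square-root law.

The waiting period is therefore set by the capacitance range as well as by the neuron, and it tends to zero with the smallest capacitance. Theorem 1(b) and Proposition 5 mark the limits of this conclusion. It fails for $\beta>\sqrt3$, and it fails in the HH model for spikes counted at zeros of the ionic current.
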